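# Minimax Boundary Detection in Sequences with Spaced Spike Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a systematic change can be and still be distinguished from spikes. The observations are independent, and at most $r$ of any $W\ge 2r+1$ consecutive ones are spikes with arbitrary distributions. Within each segment, the remaining errors share an unknown law with median zero and a regularity scale $\sigma$. Let the jumps have size at least $\delta\le\sigma$, let the segments have length at least $\lambda$, and let $n/\lambda$ be large. For fixed $r$ and $W$, we show that the condition

$$\lambda(\delta/\sigma)^{4r+2}\gtrsim\log(n/\lambda)$$

is necessary and sufficient, up to constants, for recovering the number of boundaries. Thus polynomially small jumps are detectable when a constant fraction of the data is corrupted, while isolated spikes already raise the classical exponent from 2 to 6. An $O(n\log n)$ algorithm that is given $r,W,\lambda,\delta,\sigma$ attains the threshold. The lower bound holds even for additive spikes in known Gaussian noise. We also give matching localization bounds, treat bursts of length proportional to $W$, and find the dependence on $W$ for single spike points.

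## 1 Introduction

The limits of change point detection are well understood when every change in the signal is of interest. With Gaussian noise, jumps of size $\delta$ at spacing $\lambda$ can be recovered once $\lambda\delta^2/\sigma^2$ exceeds a multiple of $\log(n/\lambda)$, and this order is optimal [18, 19]. In many applications, however, the sequence also contains brief excursions that should be ignored.

Jiang, Yin and Dominici [9] met this situation in magnetic resonance imaging guided radiation therapy. Boundaries produce lasting changes in the measured dose, whereas instrument faults produce spike points of unknown position and size. Their Bayesian model selection (BMS) procedure suppresses the spikes through a minimal distance between change points and non-local priors on the jumps. Its consistency theory concerns sequences without spikes. This leaves a basic question open: if spikes are known only to be brief and spaced, which boundaries can be found?

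Existing minimax results restrict the *proportion* $\varepsilon$ of outliers. Under Huber contamination with finite variance, Li and Yu [12] showed that jumps below a multiple of $\sigma\sqrt\varepsilon$ cannot be recovered, however long the segments are. A contamination floor also appears in the online problem [16], and for a Gaussian location it has order $\sigma\varepsilon$ [4]. If a constant fraction of Gaussian observations have arbitrarily shifted means, a level can be estimated only at rate $(\log n)^{-1/2}$ [10]. Bounded losses [6], block medians [3] and residual signs [7] give robust detection procedures, but their guarantees do not cover vanishing jumps under a constant fraction of arbitrary outliers.

We show that *spacing* changes the problem. If at most $r$ of any $W\ge2r+1$ consecutive observations are spikes, then for fixed $r,W$ the smallest recoverable jump has order

$$\sigma\{\log(n/\lambda)/\lambda\}^{1/(4r+2)},$$

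as long as this is small compared with $\sigma$. The upper bound allows arbitrary independent spikes and needs no moments. It uses products of residual signs, whose means vanish whenever one factor is clean and correctly centered.

The lower bound is the main difficulty. We construct a finitely dependent spike process that respects the restriction in every sliding window and conceals a level shift from all joint moments of degree at most $2r$.

Several ideas come from earlier work. Joint laws of neighboring or grouped observations are known to identify mixtures with finitely many components [1, 17]. The exponent $4r+2$ occurs, through moment matching, for mixtures with $r+1$ components [8, 20]. In our model, by contrast, every spike may have its own law. Our construction combines Padé approximation [2] with independence polynomials [14, 15], an induction in the style of Dobrushin [5], and the realization of point processes from correlation functions [11]. The division of the algorithm into screening and refinement follows [9, 13].

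## 2 Multiple change point detection with spikes

### 2.1 Probability model

Let $1=t_0<t_1<\dots<t_{p_0}<t_{p_0+1}=n+1$. The segment $[t_j,t_{j+1})$ has level $\nu_j$, and

$$t_{j+1}-t_j\ge\lambda,\qquad |\nu_j-\nu_{j-1}|\ge\delta,\qquad 0<\delta\le\sigma .$$

We call $t_1,\dots,t_{p_0}$ the boundaries. Fix positive integers $r,m,W$ with $W\ge(4r+1)m-2r$. The observations $Y_1,\dots,Y_n$ are independent and satisfy the following conditions.

**(A1)** There is an unknown family of intervals, called *bursts*, each containing at most $m$ indices. Any $W$ consecutive indices meet at most $r$ bursts. Observations in bursts have arbitrary distributions.

**(A2)** Every other observation is *clean*: $Y_i=\nu_j+\xi_i$ for $i\in[t_j,t_{j+1})$. Here $\xi_i$ has an unknown continuous distribution function $F_j$ with

$$F_j(0)=1/2,\qquad |F_j(x)-1/2|\ge |x|/(4\sigma)\quad\text{for }|x|\le\sigma .$$

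Single spike points correspond to $m=1$ and $W\ge2r+1$. Condition (A2) covers normal, Laplace and Cauchy errors with scale at most $\sigma$, and the law may change at each boundary. Dependent spikes are covered by conditioning, provided that their positions and values are independent of the errors $\xi_i$.

For $m=1$, the requirement $W\ge 2r+1$ cannot be relaxed. If $W\le2r$, a mean that alternates between two values in runs of length $r$ can be read with either value as its level.

Write $D=2r+1$, and define

$$\kappa=\frac{\delta^2}{\sigma^2}\min\Big\{1,\frac{W\delta^2}{\sigma^2}\Big\}^{2r}.\tag{1}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line.

### 2.2 Level estimation

A *frame* consists of $W$ consecutive indices. In each frame we place $D$ blocks of length $b$, separated by gaps of $m-1$ indices. We take $b$ to be the largest odd integer with $Db+2r(m-1)\le W$, so that $b\ge W/(6D)$. A burst meets at most one block of a frame. Hence at least $r+1$ blocks are entirely clean.

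For a trial level $\theta$, let $\psi_l(\theta)$ equal $1$ if the median of block $l$ exceeds $\theta$, and $-1$ otherwise. A *tile* consists of $K$ consecutive frames and has length $h=KW$. With $e_k$ denoting the $k$th elementary symmetric polynomial, put

$$\hat e_k(\theta)=\frac1K\sum_{\text{frames}}e_k\{\psi_1(\theta),\dots,\psi_D(\theta)\},\qquad T(\theta)=\max_{r<k\le D}|\hat e_k(\theta)|.$$

At the true level, every product of more than $r$ signs has mean zero. The converse rests on the following identity: if at least $r+1$ coordinates of $v\in\mathbb R^D$ equal $d$, then

$$d^{D}=\sum_{k=r+1}^{D}(-1)^{k-r-1}\binom{k-1}{r}d^{D-k}e_k(v).\tag{2}$$

For a sufficiently large constant $A=A(r)$, we define the tile estimate $V$ as follows.

1. If $W\delta^2/\sigma^2\le A$, take $K=\lceil A\min(1,W\delta^2/\sigma^2)^{-D}\rceil$ and let $V$ minimize the step function $T$.
2. Otherwise, take $K=1$ and let $V$ be the median of the $D$ block medians.

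When $\delta/\sigma\ge64rm/W$, a third rule is available: take $K=\lceil A\sigma^2/(W\delta^2)\rceil$ and let $V$ be the ordinary median of the tile.

**Proposition 1.** *Under (A1) and (A2), there is $q\le1/16$ such that every tile inside segment $j$ satisfies $\Pr(|V-\nu_j|\ge\delta/8)\le q$, and*

$$h\le C(W+1/\kappa),\qquad h\le C\log(1/q)/\kappa .$$

*The same holds for the third rule with $\delta^2/\sigma^2$ in place of $\kappa$.*

### 2.3 Number and locations of change points

Divide the sequence into tiles, and the tiles into *groups* of $k=\lfloor\lambda/(8h)\rfloor$. Discard an incomplete last group.

**Algorithm 1: Screening**

1. Compute the median $U_a$ of the tile estimates in each group $a$.
2. Flag $a$ if $|U_{a+1}-U_{a-1}|>\delta/2$.
3. Keep the first index of each run of flagged groups as a candidate. Let $\hat p$ be the number of candidates.

**Algorithm 2: Refinement**

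1. For each candidate $\tau$, consider the tiles in groups $\tau-1,\dots,\tau+2$.
2. Label a tile "left" if its estimate is closer to $U_{\tau-1}$ than to $U_{\tau+2}$, and "right" otherwise.
3. Choose a cut between tiles that disagrees with the fewest labels. Report the first index after the cut.

Both stages, including the minimization of $T$, require only sorting and linear scans. The total cost is $O(n\log n)$ for fixed $r$.

**Theorem 1.** *Assume (A1) and (A2), and let $0<\alpha<1$. If*

$$\lambda\ge C\Big\{W+\frac1\kappa\log\frac{2n}{\alpha\lambda}\Big\},\tag{3}$$

*then with probability at least $1-\alpha$ we have $\hat p=p_0$ and, when $p_0\ge1$,*

$$\max_j|\hat t_j-t_j|\le C\Big\{W+\frac1\kappa\log\frac{2p_0}{\alpha}\Big\}.\tag{4}$$

*If $\delta/\sigma\ge64rm/W$, the third rule gives the same result with $\delta^2/\sigma^2$ in place of $\kappa$.*

## 3 Optimality

### 3.1 A least favorable spike process

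The lower bounds use a random sequence that equals $1$ outside a sparse set but has the same low-order moments as its negative.

**Proposition 2.** *For all integers $r\ge1$, $L\ge2$ and $N\ge1$, there is a random vector $x\in\mathbb R^N$ with the following properties.*

1. *Among any $L$ consecutive coordinates, at most $r$ differ from $1$.*
2. *Every joint moment of odd total degree less than $2r$ is zero.*
3. *Sets of coordinates at distance greater than $3rL$ are independent.*
4. *We have $|x_t|\le CL$, and $E\prod_{t\in S}|x_t|\le C^{|S|}$ for every set $S$.*

### 3.2 The sequence with a constant fraction of spikes

The *additive Gaussian submodel* consists of the sequences satisfying (A1) for which $Y_i\sim N(\nu_j+s_i,\sigma^2)$ on segment $j$, where $s_i=0$ outside the bursts.

**Theorem 2.** *Fix integers $r,L$ and suppose that $W\le Lm$. There are $c,C>0$, depending only on $r$ and $L$, such that the following hold in the additive Gaussian submodel, with $\sigma$ known and $|s_i|\le C\delta$.*

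*(a) If $n/\lambda\ge C$ and $\lambda\le c\{W+\kappa^{-1}\log(n/\lambda)\}$, then*

$$\inf_{\hat p}\sup\Pr(\hat p\ne p_0)\ge1/3 .$$

*(b) If $p_0$ is known and $1\le p_0\le n/(3\lambda)$, then*

$$\inf_{\hat t}\sup\Pr\Big[\max_j|\hat t_j-t_j|\ge c\min\{\lambda,\ W+\kappa^{-1}\log(2p_0)\}\Big]\ge c .$$

Thus (3) and (4) have the optimal order when $W/m$ is bounded. For $m=1$ and fixed $W$, we have $\kappa\asymp(\delta/\sigma)^{4r+2}$, however large that fixed $W$ is.

For example, take isolated spikes ($r=m=1$), $\lambda=\sqrt n$ and $\delta/\sigma=n^{-1/10}$. Then $\lambda\delta^2/\sigma^2$ grows polynomially, and the signal conditions of [9] can be met. Yet no method consistently recovers $p_0$, whatever prior it uses.

### 3.3 The sequence with rare spike points

For single spike points we can also let $W$ grow. Put $\ell=\log(n/\lambda)$ and

$$\delta^*=\sigma\left[\sqrt{\frac\ell\lambda}+\min\left\{\frac1W,\ \Big(\frac{\ell}{\lambda W^{2r}}\Big)^{1/(4r+2)}\right\}\right].$$

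**Theorem 3.** *Assume (A1) and (A2) with $m=1$, $\delta\le\sigma$, $\lambda\ge CW$ and $n/\lambda\ge C$. With constants depending only on $r$, the following hold.*

*(a) If $\delta\ge C\delta^*$, Algorithm 1 gives $\hat p=p_0$ with probability at least $1-\lambda/n$. Here the third rule is used whenever it is available.*

*(b) If $\delta\le c\delta^*$, then $\inf_{\hat p}\sup\Pr(\hat p\ne p_0)\ge1/3$, even if the clean errors are known to be Laplace with scale $\sigma$.*

The first term of $\delta^*$ is the rate without spikes, and $\sigma/W$ is the order of the usual contamination floor. Spacing permits detection below that floor precisely when $\lambda$ is large compared with $W^{2r+2}\ell$.

## 4 Conclusion

We have characterized boundary recovery under the feature of spikes that motivates BMS, namely that they are brief and spaced. For single spike points and a fixed window, the local count $r$ determines the exponent. Arbitrary spikes in unknown noise then cost no more, up to constants, than small additive spikes in known Gaussian noise.

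The constants are not sharp, and the algorithm takes the model parameters as inputs. We have not determined the threshold when $1\ll m\ll W$. Spikes chosen after inspecting the clean errors lie outside the model.

## Appendix: Proofs

We rescale so that $\sigma=1$, and write $[N]=\{1,\dots,N\}$. Two sets of integers are *$R$-separated* if their distance exceeds $R$. The *$R$-clusters* of a finite set are the pieces obtained by cutting it at every gap larger than $R$. The *support* of a monomial is the set of indices of its variables.

Lemmas 1 and 2 are used to prove Proposition 2. Lemmas 3 and 4 use the vector that it provides.

**Lemma 1.** *(a) Let $\omega$ be a complex function on the subsets of $[N]$, with $\omega(\emptyset)=1$ and $\omega(S\cup S')=\omega(S)\omega(S')$ for $R$-separated sets. Suppose that $|\omega(S)|\le\prod_{t\in S}\eta_t$, where the $\eta_t\ge0$ sum to at most $1/16$ over any interval of at most $R$ indices. Then the sums $\Xi_t=\sum_{S\subset[t]}\omega(S)$ are nonzero, and*

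$$|\Xi_t/\Xi_{t-1}-1|\le2\eta_t .$$

*(b) Let $\Xi(z)$ be a power series with constant term 1 whose coefficients multiply over $R$-separated supports. Then each monomial of $\log\Xi$ is supported on one $R$-cluster. If $\Xi_t$ is obtained by setting $z_u=0$ for $u>t$, the terms of degree $j\ge1$ in $\Xi_t/\Xi_{t-1}$ involve only indices in $[t-(j-1)R,t]$.*

**Proof.** (a) Put $\Xi_u=1$ for $u\le0$. Splitting off the cluster that contains $t$ gives

$$\Xi_t=\Xi_{t-1}+\sum_B\omega(B)\,\Xi_{\min B-R-1},$$

where $B$ ranges over single clusters with maximum $t$. For $|B|=j$, the induction hypothesis applied to at most $jR$ ratios gives

$$|\Xi_{\min B-R-1}/\Xi_{t-1}|\le(8/7)^j.$$

The sum of $|\omega(B)|$ over these clusters is at most $\eta_t16^{1-j}$. Finally, $\sum_{j\ge1}(8/7)^j16^{1-j}<2$.

(b) If all variables outside two separated sets are set to zero, the series factors. Its logarithm therefore has no monomial meeting both sets. Every monomial of $\log\Xi_t-\log\Xi_{t-1}$ contains $z_t$, and exponentiating proves the last claim. ∎

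**Lemma 2.** *There are complex numbers $a_1,\dots,a_r$ and weights $\gamma_I$, indexed by nonempty $I\subset[r]$, with the following properties.*

*(a) $\sum_i a_i=1/2$, and $\sum_i a_i^j=0$ for odd $j$ with $3\le j<2r$.*

*(b) For each $k\in[r]$, $\sum_{|I|=k}\gamma_I=1$. Moreover, $\sum_{|I|=k}\gamma_I\phi(a_I)=0$ for every symmetric homogeneous polynomial $\phi$ in $k$ variables of odd degree less than $2(r-k)$.*

*(c) Complex conjugation permutes the $a_i$, and permutes the $\gamma_I$ accordingly.*

**Proof.** The diagonal Padé numerators of the exponential function are

$$P_j(x)=\sum_{i=0}^j\frac{(2j-i)!\,j!}{(2j)!\,i!\,(j-i)!}x^i .$$

They satisfy the classical relations [2]

$$\frac{P_j(x)}{P_j(-x)}=e^x+O(x^{2j+1}),\qquad P_{j+1}=P_j+\frac{x^2}{4(4j^2-1)}P_{j-1}.\tag{5}$$

Comparison of coefficients also gives $xP_r''-(x+2r)P_r'+rP_r=0$. Since $P_r(0)=1$, the roots of $P_r$ are simple. Write $P_r(x)=\prod_i(1+a_ix)$. Taking logarithms in the first relation of (5) proves (a).

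Define $w_i$ by

$$\frac{P_{r-1}(x)}{P_r(x)}=\sum_i\frac{w_i}{1+a_ix},$$

and put $m_j=\sum_iw_ia_i^j$. By (5), this rational function is even up to $O(x^{2r-1})$. Hence $m_j=0$ for odd $j\le2r-3$. Let $\Delta$ denote the Vandermonde determinant, and set

$$\gamma_I=\frac{\Delta(a_I)^2\prod_{i\in I}w_i}{\det(m_{i+j})_{0\le i,j<k}},\qquad |I|=k .$$

We check that the denominator is nonzero. Let $\mathbf M$ be the $r\times r$ symmetric tridiagonal matrix with diagonal $(1/2,0,\dots,0)$ and $\mathbf M_{j,j+1}^2=-1/\{4(4j^2-1)\}$. By (5), the leading principal minors of $\mathbf 1+x\mathbf M$ are the $P_j(x)$. Cramer's rule gives $m_j=\mathbf e^{\mathsf T}\mathbf M^j\mathbf e$, where $\mathbf e$ is the last coordinate vector. The vectors $\mathbf e,\mathbf M\mathbf e,\dots,\mathbf M^{k-1}\mathbf e$ are supported on the last $k$ coordinates, where they form a nonsingular triangular array. The denominator is the square of its determinant.

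The Cauchy–Binet formula gives $\sum_{|I|=k}\gamma_I=1$. The other sum in (b) is a constant multiple of

$$\sum_{i_1,\dots,i_k}w_{i_1}\cdots w_{i_k}(\Delta^2\phi)(a_{i_1},\dots,a_{i_k}).$$

Each monomial of $\Delta^2\phi$ has an odd exponent, and that exponent is at most $2(k-1)+2(r-k)-1=2r-3$. The sum therefore vanishes. Part (c) holds because the $P_j$ are real. ∎

**Lemma 3.** *Let $x$ be as in Proposition 2. Let $Q_\pm$ be the law of $y=\pm\zeta x+\xi$, where $\xi$ is an independent standard normal vector. There are $\zeta_0\in(0,1/2]$ and $C$, depending only on $r,L$, such that*

$$\mathrm{KL}(Q_+,Q_-)\le CN\zeta^{2D}\qquad\text{for }0<\zeta\le\zeta_0,\quad N\le\lceil\zeta^{-2D}\rceil .$$

**Proof.** Constants in this proof may depend on $L$. Put $R=3rL$ and

$$\Xi_t(z)=E_x\prod_{u\le t}\exp(z_ux_uy_u-z_u^2x_u^2/2).$$

Let $G_t(\zeta)$ be $\Xi_t/\Xi_{t-1}$ evaluated at $z_u\equiv\zeta$. Then $G_t(\pm\zeta)$ is the conditional density of $y_t$ under $Q_\pm$, relative to $N(0,1)$. Choose $\zeta_0$ so that $\zeta_0|x_u|\le1$. Each of these conditional densities is a posterior mean of $\exp(\pm\zeta x_ty_t-\zeta^2x_t^2/2)$, so it lies in $[e^{-|y_t|-1},e^{|y_t|}]$. The chain rule and $\mathrm{KL}\le\chi^2$ give

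$$\mathrm{KL}(Q_+,Q_-)\le\sum_tE'\big[\{G_t(\zeta)-G_t(-\zeta)\}^2e^{|y_t|+1}\big].\tag{6}$$

Under $E'$, the past follows $Q_+$ and $y_t$ is an independent standard normal variable.

Suppose that $|y_u|\le M$ for all $u\le t$, where $M\ge1$. Apply Lemma 1(a) to

$$\omega(S)=E_x\prod_{u\in S}\{\exp(zx_uy_u-z^2x_u^2/2)-1\}.$$

It shows that $G_t(z)$ is analytic and bounded by 2 on the complex disc $|z|\le c/M$.

Each coefficient of $\Xi_t$ is a multiple of the corresponding moment of $x$. Thus $G_t$ has no odd term of degree less than $D$. By Lemma 1(b), its coefficient of degree $D$ depends only on the $y_u$ with $t-DR\le u\le t$. We bound this coefficient by Cauchy's estimate after setting the other $y_u$ to zero. Cauchy's estimate for the remainder then gives, when $\zeta M$ is small,

$$|G_t(\zeta)-G_t(-\zeta)|\le C\zeta^D\Big(1+\max_{t-DR\le u\le t}|y_u|\Big)^D+C(\zeta M)^{D+1}.$$

Take $M=\zeta^{-1/(D+1)}$, so that the last term is $C\zeta^D$. Each $y_u$ differs by at most 1 from a standard normal variable. Hence the event $\max_{u\le t}|y_u|\le M$ contributes at most $C\zeta^{2D}$ to each term of (6). Its complement has probability at most $2Ne^{-(M-1)^2/2}$. On the complement the integrand is at most $e^{3|y_t|+1}$, so the Cauchy–Schwarz inequality gives the same bound. ∎

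**Lemma 4.** *Let $p_\pm(y)=e^{-|y\mp\delta/2|}/2$, $\bar p=(p_++p_-)/2$ and $\psi=(p_+-p_-)/(2\bar p)$. Let $x$ be as in Proposition 2, and suppose that $\delta\le c/L$. Given $x$, draw independent $y_t$ with densities $\bar p(1\pm x_t\psi)$. The resulting laws $Q_\pm$ satisfy*

$$\mathrm{KL}(Q_+,Q_-)\le CN\delta^2(L\delta^2)^{2r}.$$

**Proof.** We have $|\psi|\le\delta$ and $\int\bar p\psi=0$, so the stated functions are densities. Put $R=3rL$, $z_u=\psi(y_u)$ and $\Xi_t(z)=E_x\prod_{u\le t}(1+x_uz_u)$. Write

$$\Xi_t(z)/\Xi_{t-1}(z)=1+z_t\Psi(z_1,\dots,z_{t-1}).$$

By Proposition 2 and Lemma 1(a), $\Psi$ is analytic and bounded by $C$ on the complex region where the $|z_u|$ sum to at most $c_1$ in every window of length $R$. Here $c_1>0$ depends only on $r$.

Let $\Psi_j$ be the homogeneous part of degree $j$. It obeys the same bound on that region. It vanishes for even $j<2r$, and by Lemma 1(b) it involves at most $jR$ variables. For $j\ge1$, homogeneity gives

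$$|\Psi_j|\le(CL\delta)^j\qquad\text{when all }|z_u|\le\delta.\tag{7}$$

Cauchy's estimate with radii $c_1\beta_u/j$ bounds the coefficient of $z^\beta$ in $\Psi_j$ by $C^jj!/\beta!$. Thus the coefficients of $\Psi_j$ are dominated by those of $C^j(\sum_uz_u)^j$, where the sum has at most $jR$ terms.

Under the product law of $\bar p$, the $z_u$ are independent and symmetric, so all their joint moments are nonnegative. Khintchine's inequality therefore gives

$$E_{\bar p}\Psi_j^2\le C^{2j}E_{\bar p}\Big(\sum_uz_u\Big)^{2j}\le C^{2j}(2j^2R\delta^2)^j .$$

Under $Q_+$, the density of these coordinates relative to the product law is at most $(1+C\delta)^{jR}\le e^j$. Combining this with (7), for $j\ge2r$ we obtain

$$\|\Psi_j\|_{L^2(Q_+)}\le\{C\delta\min(j\sqrt L,L)\}^j\le(Cj\sqrt L\,\delta)^{2r}(CL\delta)^{j-2r}.$$

If $CL\delta\le1/2$, these bounds sum to at most a constant times $(L\delta^2)^r$.

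Relative to $\bar p$, the two conditional densities of $y_t$ are at least $1/2$, and their difference is $2z_t\sum_{j\text{ even}}\Psi_j$. The chain rule and $\mathrm{KL}\le\chi^2$ complete the proof. ∎

### Proof of Proposition 1

By inclusion–exclusion,

$$\sum_{k=r+1}^D(-1)^{k-r-1}\binom{k-1}{r}e_k(u)$$

is the probability that at least $r+1$ of $D$ independent events with probabilities $u_1,\dots,u_D$ occur. If $r+1$ coordinates equal 1, this polynomial equals 1 on $[0,1]^r$, and hence for all real values of the other coordinates. Substituting $u=v/d$ proves (2) for $d\ne0$. The case $d=0$ is immediate.

Consider a tile inside a segment with level $\nu$. All its clean blocks have the same mean sign $d(\theta)$, and $d(\nu)=0$. The derivative of $p\mapsto\Pr\{\mathrm{Bin}(b,p)>b/2\}$ is

$$b\binom{b-1}{(b-1)/2}\{p(1-p)\}^{(b-1)/2}.$$

This is at least $c\sqrt b$ when $|p-1/2|\le1/(4\sqrt b)$. By (A2) and monotonicity,

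$$|d(\theta)|\ge c\min(1,\sqrt W\delta)\qquad\text{for }|\theta-\nu|\ge\delta/8.\tag{8}$$

Put $\bar e_k(\theta)=E\hat e_k(\theta)$. By independence, this is the average over frames of $e_k$ evaluated at the mean signs. Thus $\bar e_k(\nu)=0$ for $k>r$, and averaging (2) gives

$$|d(\theta)|^D\le C\max_{k>r}|\bar e_k(\theta)|.\tag{9}$$

Within a frame, $e_k$ depends only on how many block medians exceed $\theta$. It is therefore a fixed affine combination of the indicators that their $D$ order statistics exceed $\theta$. For $K$ independent real variables, symmetrization and Doob's inequality bound the expected uniform deviation of their empirical distribution function from its mean by $4/\sqrt K$. Hence

$$\Gamma=\max_k\sup_\theta|\hat e_k(\theta)-\bar e_k(\theta)|$$

satisfies $E\Gamma\le C/\sqrt K$.

For the first rule, $T(V)\le T(\nu)\le\Gamma$, so (9) gives $|d(V)|^D\le C\Gamma$. By (8) and Markov's inequality, the error probability is at most $C/\sqrt A$. We can thus take $q=1/16$. Also, $h\kappa\le2A^2$.

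For the second rule, $\kappa=\delta^2$ and $h=W$. If all clean block medians are within $\delta/8$ of $\nu$, then so is $V$. Hoeffding's inequality bounds the error probability by $2De^{-2b(\delta/32)^2}$. For large $A$, we can take $q=e^{-cW\delta^2}\le1/16$.

For the third rule, the fraction of the tile lying in bursts is at most $rm/W\le\delta/64$. The expected fraction of observations at or above $\nu+\delta/8$ is therefore at most $1/2-\delta/64$, and likewise at or below $\nu-\delta/8$. Hoeffding's inequality permits $q=e^{-ch\delta^2}$, where $A/\delta^2\le h\le W+A/\delta^2$. ∎

### Proof of Theorem 1

Condition (3) ensures that $\lambda\ge8h$, so each group has length in $[\lambda/16,\lambda/8]$. Call a tile or group *pure* if it lies in one segment, and *accurate* if its estimate differs from that level by less than $\delta/8$. Among any $u$ fixed pure tiles, at least half are inaccurate with probability at most

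$$2^uq^{u/2}\le q^{u/4}.\tag{10}$$

By Proposition 1, all pure groups are therefore accurate except with probability at most $16(n/\lambda)e^{-c\lambda\kappa}\le\alpha/2$. We work on this event.

Let $g_j$ be the group containing $t_j$. Its two neighbors are pure and lie on opposite sides of the boundary, so $g_j$ is flagged. A group at distance greater than one from every $g_j$ is not flagged. Since $g_{j+1}-g_j\ge8$, each boundary produces exactly one run. Thus $\hat p=p_0$, and the $j$th candidate is $g_j-1$ or $g_j$.

The two reference groups in Algorithm 2 are pure and lie on opposite sides of $t_j$. Every accurate pure tile in the search range consequently receives the correct label.

Let $u_0\ge1$ be an integer. If $|\hat t_j-t_j|>u_0h$, then $u\ge u_0$ pure tiles lie between the chosen cut and the tile containing $t_j$. Optimality of the cut forces at least half of them to be inaccurate. By (10), the probability that this happens for some $j$ is at most

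$$2p_0\sum_{u\ge u_0}q^{u/4}\le4p_0q^{u_0/4}.$$

Take $u_0=\lceil4\log(8p_0/\alpha)/\log(1/q)\rceil$. Proposition 1 then gives (4). The proof for the third rule is identical. ∎

### Proof of Proposition 2

Put $R=3rL$. Clusters in this proof are $R$-clusters unless stated otherwise. Call $S\subset[N]$ *admissible* if it has at most $r$ points in any $L$ consecutive indices.

*Step 1: a formal moment generating function.* For $J\subset[N]$, let

$$Z_J(z)=\sum_T\prod_{t\in T}z_t,$$

where $T$ ranges over subsets of $[N]\setminus J$ whose points are at mutual distance at least $L$. Write $Z=Z_\emptyset$. For a cluster $B$ with $|B|\le r$, let $J(B)$ be the set of indices at distance less than $L$ from $B$. With the numbers of Lemma 2, define

$$H_B(z)=\sum_{|I|=|B|}\gamma_I\prod_{i\in I}\frac{Z_{J(B)}(a_iz)}{Z(a_iz)}.$$

Then $H_B(0)=1$, and $H_B$ has no term of odd degree less than $2(r-|B|)$. For $\varepsilon>0$, put

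$$\mathcal A(z)=\prod_{i=1}^rZ(\varepsilon a_iz)\sum_{|S|\le r}\varepsilon^{|S|}\prod_{t\in S}(e^{z_t^2/2}-1)\prod_{B\text{ cluster of }S}H_B(\varepsilon z).\tag{11}$$

Its coefficients are real by Lemma 2(c). We discard terms of total degree greater than $2r$ and establish four properties.

**(P1)** *The series $\mathcal A(z)\exp(-\varepsilon\sum_tz_t/2)$ is even.*

Write $\log Z=\sum_j\Lambda_j$ with $\Lambda_j$ homogeneous of degree $j$, so that $\Lambda_1=\sum_tz_t$. The first product in (11) equals $\exp\{\sum_j\varepsilon^j(\sum_ia_i^j)\Lambda_j\}$. By Lemma 2(a), the only odd term in the exponent is $\varepsilon\Lambda_1/2$. In the sum over $S$, the factor $\prod_{t\in S}(e^{z_t^2/2}-1)$ is even and starts at degree $2|S|$. Every odd term of an $H_B$ is therefore discarded.

**(P2)** *Every monomial of $\mathcal A$ has admissible support.*

Fix $S$ and expand each $H_B$, choosing a set $I_B$. By Lemma 1(b), each monomial of $\log Z$ is supported on one $(L-1)$-cluster. A retained monomial therefore cannot meet two different sets $J(B)$. It follows that

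$$Z\prod_{B:\,i\in I_B}\frac{Z_{J(B)}}Z=Z_{J_i},\qquad J_i=\bigcup_{B:\,i\in I_B}J(B),$$

up to discarded terms. Each resulting support has the form $S\cup T_1\cup\dots\cup T_r$, where $T_i$ avoids $J_i$ and has at most one point in any window of length $L$.

A window that misses $S$ contains at most $r$ of these points. A window that meets $S$ meets just one cluster $B$ and lies in $J(B)$. It contains at most $|B|+(r-|I_B|)=r$ points.

**(P3)** *The coefficients of $\mathcal A$ multiply over $R$-separated supports.*

Set all variables outside two separated sets to zero. Each $Z_J$ factors, each cluster $B$ lies in one of the two sets, and $H_B$ depends only on the variables of that set. The restriction $|S|\le r$ is immaterial, since larger sets give degree greater than $2r$. Hence (11) factors.

**(P4)** *If $\beta$ has support $S$, then $\beta!\,[z^\beta]\mathcal A=\varepsilon^{|S|}\mu_\beta(\varepsilon)$ for a polynomial $\mu_\beta$. If also $\beta_t\ge2$ throughout $S$, then $\mu_\beta(0)=E\xi^\beta$ for a standard normal vector $\xi$.*

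Indeed, each variable in a term of (11) carries at least one power of $\varepsilon$. It carries exactly one only if it comes from a single factor $\varepsilon z_t$, or solely from $\varepsilon(e^{z_t^2/2}-1)$. The first case is excluded when $\beta_t\ge2$.

The polynomial $\mu_\beta$ is determined by the exponents and by which pairs in $S$ are at distance less than $L$ or at most $R$. There are finitely many such patterns, and their number is bounded in terms of $r$.

*Step 2: positive weights on clusters.* Fix an admissible cluster $B$ with $|B|\le2r$. Let $\beta$ range over multi-indices with support exactly $B$ and degree at most $2r$. We claim that $(\mu_\beta(0))_\beta$ is interior to the convex cone generated by the vectors $(v^\beta)_\beta$, $v\in(\mathbb R\setminus\{0\})^B$.

Otherwise, separation gives a nonzero polynomial $f(v)=\sum_\beta f_\beta v^\beta$ that is nonnegative on $\mathbb R^B$ and satisfies $\sum_\beta f_\beta\mu_\beta(0)\le0$. This polynomial vanishes on each hyperplane $v_t=0$. By nonnegativity, so does $\partial f/\partial v_t$. Every exponent occurring in $f$ is thus at least 2. Property (P4) now gives $\sum_\beta f_\beta\mu_\beta(0)=Ef(\xi)>0$, a contradiction.

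Choose a simplex in the cone with $(\mu_\beta(0))_\beta$ in its interior. Its vertices use finitely many $v$. Since there are finitely many patterns, one finite set $\mathcal V\subset\mathbb R\setminus\{0\}$, depending only on $r$, contains all the coordinates used. For small $c$ and $\varepsilon\le\varepsilon_0(r)$, the vector

$$(\mu_\beta(\varepsilon))_\beta-c\sum_{v\in\mathcal V^B}(v^\beta)_\beta$$

remains in the simplex. We obtain weights $w_B(v)\in[c,C]$, $v\in\mathcal V^B$, whose moments are the $\mu_\beta(\varepsilon)$.

For admissible $S$ with $|S|\le2r$, let $w_S$ be the product of the weights of its clusters, with $w_\emptyset=1$. By (P3),

$$\sum_{v\in\mathcal V^S}w_S(v)v^\beta=\mu_\beta(\varepsilon)\qquad(\operatorname{supp}\beta=S,\ |\beta|\le2r).\tag{12}$$

*Step 3: a probability law.* For these sets $S$, define

$$\varphi_S(v)=\sum_{T\subset S}(-1)^{|S\setminus T|}\log w_T(v_T).$$

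This is bounded by $C$ and vanishes unless $S$ is a single cluster. For admissible $S$ of any size, put

$$\rho(S,v)=\varepsilon^{|S|}\exp\Big\{\sum_{T\subset S,\ |T|\le2r}\varphi_T(v_T)\Big\},$$

and put $\rho(S,v)=0$ for inadmissible $S$. Möbius inversion gives $\rho(S,v)=\varepsilon^{|S|}w_S(v)$ when $S$ is admissible and $|S|\le2r$.

To the vector that equals $v$ on $S$ and zero elsewhere, assign the mass

$$\pi(S,v)=\sum_{T\subset[N]\setminus S}(-1)^{|T|}\sum_{v'\in\mathcal V^T}\rho\{S\cup T,(v,v')\}.$$

By inclusion–exclusion, the vectors agreeing with $v$ on $S$ have total mass $\rho(S,v)$. In particular, all the masses sum to 1. They vanish on inadmissible supports.

It remains to prove positivity. For admissible $S$, write $\pi(S,v)/\rho(S,v)=\sum_T\omega(T)$, with $\omega(T)=0$ when $T$ meets $S$. The function $\omega$ multiplies over $2rR$-separated sets, because no window of length $L$ and no cluster of at most $2r$ points meets both sets.

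An admissible set has at most $C$ points within distance $2rR$ of any index. Each added point therefore enters at most $C$ nonzero terms $\varphi$, and $|\omega(T)|\le(C\varepsilon)^{|T|}$. Take $\varepsilon=c/L$ with $c$ small. Lemma 1(a) expresses $\sum_T\omega(T)$ as a product of real numbers in $[7/8,9/8]$. Hence $\pi$ is a probability law.

*Step 4: conclusion.* Let $s\sim\pi$ and $x_t=1-2s_t/\varepsilon$. Property 1 holds because $s$ has admissible support. By (12) and (P2), the moment generating function of $s$ agrees with $\mathcal A$ through degree $2r$. Property 2 then follows from (P1).

The functions $\rho$ determine all marginal laws and multiply over $R$-separated sets, which proves property 3. Finally, $|s_t|\le C$ and $\rho(S,v)\le(C\varepsilon)^{|S|}$. These bounds give $|x_t|\le CL$, and expanding $\prod_t(1+2|s_t|/\varepsilon)$ gives the rest of property 4. ∎

### Proof of Theorem 2

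Constants may depend on $r,L$. For each length $u$, we first construct laws $Q_\pm^u$ that are mixtures of sequences with constant level $\pm\delta/2$, have no burst in their last $W$ indices, and satisfy

$$\mathrm{KL}(Q_+^u,Q_-^u)\le C(u\kappa+1).\tag{13}$$

Such stretches can be concatenated without violating (A1).

Put $\zeta=\sqrt m\,\delta/2$. If $\zeta>\zeta_0$, then $\kappa\ge c\delta^2$, and stretches without bursts suffice.

Otherwise, divide the stretch into cells of length $m$. A window of length $W$ meets at most $L+1$ cells. Form independent pieces, each with $\lceil\zeta^{-2D}\rceil$ active cells followed by $L+1$ clean cells. Shorten the active part of the last piece as needed, and leave any remainder clean.

On the active cells, take $x$ from Proposition 2 with window $L+1$, and give cell $t$ the mean $\pm\delta x_t/2$. The cells with $x_t\ne1$ are the bursts, and their shifts are at most $C\delta$. The normalized cell sums are sufficient and have the laws in Lemma 3. Each piece therefore contributes at most $C$ to the divergence, including its clean cells. There are at most $1+u\zeta^{2D}/m\le1+u\kappa$ pieces, which proves (13).

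*(a)* If $\lambda\le m$, a raised segment of length $\lambda$ is indistinguishable from a burst, and the claim follows. Otherwise, for small $c$ the assumption implies $\lambda\kappa\le2c\log(n/\lambda)$.

Take $G=\lfloor n/\lambda\rfloor-2$ adjacent interior stretches of length $\lambda$. Leave at least $\lambda$ clean observations with level $-\delta/2$ at each end. Under the null hypothesis, the stretches are independent with law $Q_-^\lambda$, so $p_0=0$. Under the alternative, one uniformly chosen stretch has law $Q_+^\lambda$, so $p_0=2$.

The likelihood ratio is $G^{-1}\sum_iX_i$, where $X_i=dQ_+^\lambda/dQ_-^\lambda$ on stretch $i$. By Markov's inequality,

$$\eta:=Q_+^\lambda(X_i>\sqrt G)\le\frac{2\{\mathrm{KL}(Q_+^\lambda,Q_-^\lambda)+1\}}{\log G}.$$

Under the null, $G^{-1}\sum_iX_i\mathbf 1\{X_i\le\sqrt G\}$ has mean $1-\eta$ and variance at most $G^{-1/2}$. The total variation distance between the hypotheses is therefore at most $\eta+G^{-1/4}$. By (13), this is at most $1/3$ when $c$ is small and $n/\lambda$ is large. The two error probabilities of any test then sum to at least $2/3$, which proves (a).

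*(b)* Take $p_0+1$ clean stretches of length at least $\lambda$, with alternating levels $\pm\delta/2$. Separate them by zones of length

$$u=\min\{\lambda,\lceil c\log(2p_0)/\kappa\rceil\}.$$

Give each zone the law $Q_+^u$ or $Q_-^u$ by an independent fair coin. The coin determines which end of the zone is a boundary.

By the Bretagnolle–Huber inequality and (13), the Bayes error for each coin is at least $e^{-C(u\kappa+1)}/4\ge c'/p_0$. The zones are independent, so every procedure misses at least one coin with probability at least $1-e^{-c'}$. Locating all boundaries with error less than $u/2$ would recover every coin.

Finally, one additive burst can move an apparent boundary by $\min(m,\lambda)$ without changing the law of the data. This forces an error of at least half that distance with probability at least $1/2$. Since $m\ge W/L$, the two bounds together prove (b). ∎

### Proof of Theorem 3

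*(a)* The assumption makes $\lambda\delta^2/\ell$ as large as we wish. It also gives either $\delta\ge64r/W$ or a sufficiently large value of $\lambda\delta^2(W\delta^2)^{2r}/\ell$. In both cases, Theorem 1 applies with $\alpha=\lambda/n$.

*(b)* If $\delta\le2c\sqrt{\ell/\lambda}$, use clean Laplace stretches of length $\lambda$ with levels $\pm\delta/2$. Their divergence is at most $\lambda\delta^2/2\le2c^2\ell$.

Otherwise,

$$\delta\le 2c/W,\qquad \lambda\delta^2(W\delta^2)^{2r}\le(2c)^{4r+2}\ell .$$

Apply Lemma 4 with $L=W$ to the first $\lambda-W$ indices of a stretch, and leave the last $W$ clean. An index with $x_t=1$ has density $p_\pm$, so these laws are mixtures of sequences satisfying (A1) and (A2). Their divergence is at most $C(2c)^{4r+2}\ell+1$.

In either case, the likelihood ratio argument of Theorem 2(a) applies, with constants depending only on $r$. ∎
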